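# The Cost of Learning Sniffer-Channel Assignments from Busy/Idle Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how long it takes to learn a good assignment of $p$ sniffers to $K$ channels when each sniffer reports only whether its channel was busy. Users are independent Poisson sources, and their number is unrestricted. Each is heard by at most $r\le p$ sniffers, and each sniffer hears on average at most one packet per slot on any channel. For fixed $K\ge2$ and all sufficiently small $\varepsilon\ge e^{-r}$, the number of slots needed to bring the worst-case regret down to $\varepsilon$ per sniffer and slot is**

$$\exp\Big(\Theta\big(\sqrt{r\log(1/\varepsilon)}\,\log(ep/r)\big)\Big).$$

**At fixed accuracy and $r=p$ this is $e^{\Theta(\sqrt p)}$. The upper bound uses $K$ switches and unrestricted computation. The lower bound holds even if switching is free and all channels are observed at once. For large $r$, no policy can guarantee noticeably more than the $1/K$ fraction of the optimum obtained by random assignment until $(ep/r)^{\Omega(\sqrt r)}$ slots have passed. Finally, if sniffers can read a random tag on each packet, then at fixed accuracy and $r=p$, tags of $\log_2p-2\log_2\log p-O(1)$ bits are necessary and sufficient for a polynomial number of slots.**

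***Index Terms*—Network monitoring, sequential learning, energy detection, minimax regret, approximate inclusion–exclusion.**

## I. Introduction

A passive monitoring system has to decide which channel each of its sniffers should listen to. A packet in range of ten sniffers is worth no more than a packet in range of one. The decision therefore depends both on how much traffic each sniffer hears and on how much of that traffic is shared. Neither is known at deployment.

Le, Szepesvári and Zheng [1] showed that the best assignment can be learned with logarithmic regret and very few switches. They expand the payoff by inclusion–exclusion into $K(2^p-1)$ parameters. Each parameter is directly observable, because their sniffers can tell whether they heard the same user. A spectrum analyzer or an energy detector cannot do this. For such devices the appropriate model is the *sniffer-centric* model of [3], in which a sniffer reports one bit per slot: busy or idle.

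The established approach in this model is to infer the hidden users from the joint distribution of the bits and then to optimize [3], [4]. Identifiability results justify this when unlimited data are available. They do not say how much data any method needs, or whether a merely good assignment can be found sooner.

We answer both questions for independent Poisson users. As in the regret bound of [1], no limit is placed on the number of users. Suppose that $K$ is fixed, the load per sniffer and channel is at most one, and each user is heard by at most $r$ sniffers. For small $\varepsilon\ge e^{-r}$, the logarithm of the number of slots needed for accuracy $\varepsilon$ is of exact order $\sqrt{r\log(1/\varepsilon)}\log(ep/r)$ (Theorems 1 and 2). At a small fixed accuracy, three conclusions emerge.

- *Scaling:* The learning time is $p^{\Theta(\sqrt r)}$ for large fixed $r$, and $e^{\Theta(\sqrt p)}$ for $r=p$.
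- *Approximation does not help:* For large $r$, guaranteeing a fraction $1/K+\eta$ of the optimum already takes this long, up to the constant in the exponent (Theorem 3). Random assignment guarantees $1/K$ with no data.
- *How much packet identity is needed:* Short random packet tags interpolate between busy/idle sensing and exact packet matching. For $r=p$ we locate the tag length at which the learning time becomes polynomial, up to an additive constant (Corollary 5).

Section II reviews earlier work and Section III sets up the model. The policy is given in Section IV and the lower bounds in Section V. Section VI concludes, and the appendices contain the detailed proofs.

## II. Related Work

Sequential learning of sniffer assignments was introduced in [2] and extended to switching costs in [1]. Later work treats approximation algorithms [5] and adversarial users [6]. The sniffer-centric model is due to Chhetri *et al.* [3]. Nguyen and Zheng [4] prove identifiability for the underlying OR mixtures and give an inference algorithm. The related noisy-OR networks can be learned under structural assumptions [7], [8]. We know of no earlier matching bounds for the sniffer-centric model with an arbitrary population.

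The quantity $\sqrt{r\log(1/\varepsilon)}$ is classical. It is the order of inclusion–exclusion needed to approximate a union of $r$ sets, or equivalently the approximate degree of OR [9]–[11]. Approximations with small coefficients are studied in [12]. Our Lemma 6 is a variant of the product constructions in [11], [13], and Lemma 7 adapts Špalek's dual polynomial [14]. We prove both because we need particular coefficient bounds.

These results limit methods that use only low-order statistics. A policy, however, sees whole $p$-bit patterns, whose distribution determines the payoff exactly. The main new step is Lemma 8. It constructs legitimate background traffic that carries few packets and yet hides the higher-order information.

Moment matching is a standard source of statistical lower bounds; see, e.g., [15]. Stretched-exponential sample complexities are known in noisy population recovery [16], [17], where one item at a time is seen through known independent noise. Our lower bound passes through the estimation of a compound Poisson law [18]. Duval [19] showed that coarse sampling can make such laws indistinguishable. We need a quantitative statement in which the jump sizes and the number of matched moments grow with the network.

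## III. Problem Formulation

### A. Network and payoff

There are $p$ sniffers, $K\ge2$ channels and a finite set of users. User $u$ has a channel $k(u)$, a rate $w_u$, and a nonempty *audience* $N(u)\subseteq[p]$ of sniffers that can hear it. In each slot it sends a Poisson$(w_u)$ number of packets, independently across users and slots. The traffic on channel $k$ in range of a set $S$ of sniffers is

$$f_k(S)=\sum_{u:\,k(u)=k}w_u\,\mathbb I\{N(u)\cap S\ne\emptyset\}.$$

An assignment $a$ partitions the sniffers into sets $S_1,\dots,S_K$. Its payoff is $\mu(a)=\sum_kf_k(S_k)$, the coverage objective of [1], [3] with weights $w_u$. Let $\mu^*=\max_a\mu(a)$.

For $0<\lambda\le1$ and $1\le r\le p$, let $\mathcal N(p,r,\lambda)$ be the class of networks with $|N(u)|\le r$ for every $u$ and $f_k(\{i\})\le\lambda$ for all $i,k$. We call $r$ the *overlap* and $\lambda$ the *load*. Put

$$\Lambda=\lambda p,\qquad \rho=\min\{r,\Lambda\},\qquad \Gamma=\sqrt{\rho\log(1/\varepsilon)}\;\log\frac{e\Lambda}{\rho}.\tag{1}$$

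Note that $\mu^*\le\Lambda$. Logarithms are natural unless a base is shown.

### B. Feedback and regret

In slot $t$ the policy chooses an assignment $a_t$. Each sniffer then reports whether at least one packet was sent in its range on its channel. The policy knows $p,K,r,\lambda$ and may randomize. Its total regret is

$$Q_n=\mathbb E\sum_{t=1}^n\big(\mu^*-\mu(a_t)\big)+C_{sw}\,\mathbb E\sum_{t=1}^{n-1}\mathbb I\{a_{t+1}\ne a_t\},$$

where $C_{sw}\ge0$ is the switching cost. Let $Q_n^*$ be the infimum over policies of the supremum of $Q_n$ over $\mathcal N(p,r,\lambda)$.

*Example 1 (Private and shared users):* On one channel, let every sniffer have its own user of rate $\lambda$. On another, let one user of rate $\lambda$ be heard by all. Each sniffer finds the two channels equally busy, although they carry traffic $\lambda p$ and $\lambda$. The difference shows only in the correlations.

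### C. Spanner arms

Following [1], a *spanner arm* puts all sniffers on one channel $k$. Under this arm, a set $J$ of sniffers is entirely idle with probability

$$\pi_k(J)=e^{-f_k(J)}.\tag{2}$$

The payoff is thus identifiable. However, $\pi_k(J)$ can be as small as $e^{-\Lambda}$, so using (2) directly can require $e^{\Omega(\Lambda)}$ slots.

## IV. A Policy Based on Approximate Inclusion–Exclusion

The policy uses (2) only on sets that are idle reasonably often. Assume $e^{-\rho}\le\varepsilon\le e^{-8}$, and let

$$s=\lceil\Lambda\rceil,\qquad R=\min\{r,s\},\qquad \ell=\lceil\log_4(4/\varepsilon)\rceil.$$

Then $\ell\le\log(1/\varepsilon)\le\rho\le R\le2\rho$. Lemma 6 in Appendix A gives a polynomial $P(x)=\sum_{j=1}^d\gamma_j\binom xj$ of degree $d\le2\pi\sqrt{R\ell}$ that vanishes at $0$ and is close to $1$ on $\{1,\dots,R\}$.

The policy first plays each spanner arm for $\tau$ consecutive slots, with $\tau$ given in (5). Let $\hat\pi_k(J)$ be the larger of $e^{-2d}$ and the observed frequency with which $J$ was idle on channel $k$.

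To evaluate a set $S$, split it by a fixed rule into at most $s$ groups of at most $\lceil1/\lambda\rceil$ sniffers each, and put

$$\hat f_k(S)=\sum_{B}\gamma_{|B|}\sum_{B'\subseteq B}(-1)^{|B'|}\log\hat\pi_k\Big(\bigcup B'\Big).\tag{3}$$

Here $B$ ranges over collections of these groups with $1\le|B|\le\min\{d,R\}$. The policy then commits to an assignment that maximizes $\sum_k\hat f_k(S_k)$.

**Theorem 1:** There is a constant $C$, depending only on $K$ and $C_{sw}$, with the following property. If $e^{-\rho}\le\varepsilon\le e^{-8}$, then on every network in $\mathcal N(p,r,\lambda)$ the policy switches at most $K$ times and

$$Q_n\le\varepsilon\Lambda n\qquad\text{for all }n\ge\lambda^{-1}e^{C\Gamma}.$$

The proof is in Appendix B. The theorem bounds observation time only. The final maximization is done by exhaustive search, and the assignment problem is NP-hard even for known networks [3].

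## V. Lower Bounds

The exponent in Theorem 1 is optimal up to a constant factor. Both theorems of this section hold even if $C_{sw}=0$ and the policy is shown the bit of every sniffer on every channel after each slot.

**Theorem 2:** There are absolute constants $c,\varepsilon_0>0$ such that, if $e^{-\rho}\le\varepsilon\le\varepsilon_0$, then

$$Q_n^*>\varepsilon\Lambda n\qquad\text{for all }1\le n\le e^{c\Gamma}.$$

One might hope that a constant-factor guarantee, such as $1/2$ or $1-1/e$, is available much earlier. A uniformly random assignment covers each user with probability at least $1/K$. The next theorem shows that this cannot be improved.

**Theorem 3:** For every $K\ge2$ and $\eta\in(0,1)$ there are $c',\rho_0>0$ with the following property. Let $\rho\ge\rho_0$ and $n\le(e\Lambda/\rho)^{c'\sqrt\rho}$. Then for every policy there is a network in $\mathcal N(p,r,\lambda)$ with $\mu^*\ge\Lambda/1008$ on which

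$$\frac1n\sum_{t=1}^n\mathbb E\,\mu(a_t)\le\Big(\frac1K+\eta\Big)\mu^*.$$

Both proofs are in Appendix C. They compare two populations that carry different amounts of traffic but produce almost the same busy patterns.

On networks with $\mu^*\ge\Lambda/1008$ and large $\rho$, Theorem 1 guarantees a fraction $1-\eta$ of the optimum after $\lambda^{-1}(e\Lambda/\rho)^{O(\sqrt\rho)}$ slots. At constant load, the best guarantee therefore rises from about $1/K$ to about $1$ while $\log n$ changes by only a constant factor. Beyond this point the regret follows an unusual curve.

**Corollary 4:** Fix $K$ and $C_{sw}$, and let $\lambda=1$ and $r=p$. There are $c_1,C_1>0$ such that for $e^{C_1\sqrt p}\le n\le e^{c_1p}$,

$$Q_n^*=pn\,\exp\big(-\Theta(\log^2n/p)\big).$$

*Proof.* Here $\Gamma=\sqrt{p\log(1/\varepsilon)}$. Apply Theorem 1 with $\log(1/\varepsilon)=\log^2n/(C^2p)$, and Theorem 2 with $\log(1/\varepsilon)=\log^2n/(c^2p)$. Both values are admissible for suitable $c_1,C_1$. ■

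The dependence on $\lambda$ also measures the value of partial packet identities. Suppose each packet carries an independent uniform $b$-bit tag, which models a hash or a sub-slot time stamp. Each sniffer reports the set of tags in its range on its channel during the slot. The case $b=0$ is busy/idle sensing. As $b\to\infty$, the policy learns exactly which sniffers heard the same packet.

**Corollary 5:** Fix $K$, $C_{sw}$ and $0<\varepsilon\le\min\{\varepsilon_0,e^{-8}\}$. Let $\lambda=1$, $r=p$ and $b=b(p)$. Worst-case regret at most $\varepsilon pn$ is achievable at a horizon $n$ polynomial in $p$ if and only if

$$b\ge\log_2p-2\log_2\log p-O(1).$$

*Proof.* By Poisson splitting, a tagged slot is equivalent to $H=2^b$ untagged slots with all rates divided by $H$ and a common assignment. The untagged problem has $\Lambda=\rho=p/H$, and the regret is unchanged.

Suppose first that $\Lambda\ge\log(1/\varepsilon)$, so that $H\le p$. Theorem 2 requires $nH>e^{c\Gamma}$, which for polynomial $n$ forces $\Lambda=O(\log^2p)$. Conversely, if $\Lambda=O(\log^2p)$, the proof of Theorem 1 with $\tau$ rounded up to a multiple of $H$ gives a polynomial horizon.

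If $\Lambda<\log(1/\varepsilon)$, the condition on $b$ holds. The policy can then discard tag bits until $\log(1/\varepsilon)\le\Lambda<2\log(1/\varepsilon)$. ■

## VI. Conclusion and Future Work

For Poisson users at constant load, we have determined the learning time of the sniffer-centric model up to constants in the exponent. With unrestricted overlap and a small fixed accuracy it is $e^{\Theta(\sqrt p)}$, and improving on random assignment is about as hard as being nearly optimal.

These are worst-case, asymptotic results. The constants in the lower bounds are very small, and the hard networks contain a great many light users whose audiences have no geometric structure. It would be useful to know which propagation models avoid the barrier, and to find the sharp constant in the exponent.

## Appendix A: Three Lemmas on Polynomials

For a polynomial or power series $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and probability generating functions have norm one.

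**Lemma 6:** For integers $1\le\ell\le R$ there is a polynomial $P(x)=\sum_{j=1}^d\gamma_j\binom xj$ of degree $d\le2\pi\sqrt{R\ell}$ such that $1-4^{-\ell}\le P(x)\le1$ for $x=1,\dots,R$, and

$$\sum_{j=1}^{\min\{d,R\}}|\gamma_j|\binom sj\le(17s/R)^d\qquad\text{for all integers }s\ge R.$$

*Proof.* For $1\le i\le\ell$, let $h_i=\lceil\pi\sqrt{R/i}\rceil$ and define

$$F_i(x)=\Big(\frac{\sin h_i\phi}{h_i\sin\phi}\Big)^2,\qquad\text{where }\sin^2\phi=\frac xi\sin^2\frac\pi{h_i}.$$

This is a polynomial in $x$ of degree $h_i-1$, with $F_i(0)=1$ and $F_i(i)=0$. For $x\in[0,R]$ the angle $\phi$ is real, so $0\le F_i(x)\le1$. For $x\in[i,R]$ we have $h_i|\sin\phi|\ge h_i\sin(\pi/h_i)\ge2$, so $F_i(x)\le1/4$.

Let $P=1-\prod_iF_i$. Then $P(0)=0$, $P=1$ on $\{1,\dots,\ell\}$, $P\ge1-4^{-\ell}$ on $[\ell,R]$, and $0\le P\le1$ on $[0,R]$. Its degree is at most $\sum_i\pi\sqrt{R/i}\le2\pi\sqrt{R\ell}$.

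The coefficient $\gamma_j$ is the $j$th forward difference of $P$ at $0$, so it equals $P^{(j)}(\xi)$ for some $\xi\in[0,j]$. V. A. Markov's inequality [20] states that a polynomial of degree $d$ bounded by one on $[-1,1]$ has $j$th derivative bounded there by $\prod_{i=0}^{j-1}\frac{d^2-i^2}{2i+1}$. Hence $|\gamma_j|\le(2d^2/R)^j/j!$ for $j\le\min\{d,R\}$. The sum in the lemma is therefore at most

$$\sum_{j\le d}\frac{(2d^2s/R)^j}{(j!)^2}\le(s/R)^d\,e^{2\sqrt2d}\le(17s/R)^d.\qquad■$$

**Lemma 7:** For integers $L\ge40$ and $h\ge2$ there is a polynomial $g(z)=\sum_xg_xz^x$ of degree at most $Lh^2$, divisible by $(z-1)^h$, with

$$g_0=1,\qquad g_1\le-1,\qquad\sum_{x\ge2}|g_x|\le\frac{40}L,\qquad\|g\|\le4,\qquad\|g'\|\le42.$$

*Proof.* Let $X=\{1,2L\}\cup\{Li^2:1\le i\le h\}$. Put $g_0=1$ and

$$g_x=-\prod_{y\in X\setminus\{x\}}\frac y{y-x}\qquad(x\in X),$$

with all other coefficients zero. Lagrange interpolation on $X$, evaluated at $0$, gives $\sum_xg_xF(x)=0$ for every polynomial $F$ of degree at most $h+1$. Taking falling factorials for $F$ shows that $(z-1)^h$ divides $g$. Every factor in the product for $g_1$ exceeds one, so $g_1\le-1$.

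Now let $x\in X\setminus\{1\}$. The factor $y=1$ has modulus at most $3/(2x)$. If $x=2L$, the product of the remaining factors has modulus

$$\prod_{i=2}^h(1-2/i^2)^{-1}\le\prod_{i=2}^h(1-1/i^2)^{-3}\le8.$$

If $x=Li^2$, the factor $y=2L$ has modulus $2/|i^2-2|\le4/i^2$, and the remaining ones give

$$\prod_{j\le h,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(h!)^2}{(h-i)!\,(h+i)!}\le2.$$

Thus $\sum_{x\ge2}x|g_x|\le12+12\sum_ii^{-2}\le40$. All these $x$ are at least $L$, so $\sum_{x\ge2}|g_x|\le40/L\le1$. Since $g(1)=0$, we get $|g_1|\le2$, and the two norm bounds follow. ■

For a finitely supported nonnegative sequence $\nu=(\nu_j)_{j\ge1}$, write

$$|\nu|=\sum_j\nu_j,\qquad M(\nu)=\sum_jj\nu_j,\qquad G_\nu(z)=\exp\sum_j\nu_j(z^j-1).$$

Thus $G_\nu$ is the generating function of $\sum_jjN_j$, where the $N_j$ are independent Poisson$(\nu_j)$ variables.

**Lemma 8:** Let $d,R$ be positive integers with $R^{1/4}\le d\le R\le\Lambda$. There is a nonnegative sequence $\beta$ supported on $\{1,\dots,R\}$, with

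$$M(\beta)\le\Lambda^{3/4}+2\sqrt{R\Lambda},\qquad|\beta|\le\Lambda^{3/4}+d(1+\log\Lambda),$$

such that every polynomial $D$ of degree at most $R$ divisible by $(z-1)^d$ satisfies

$$\|DG_\beta\|\le\|D\|\,\big(2e(R/\Lambda)^{1/16}\big)^d.$$

*Proof.* Let $m=\min\{R,\lceil\sqrt{R\Lambda}/d\rceil\}$ and

$$\beta_j=\frac dj\,\mathbb I\{j\le m\}+\Lambda^{3/4}\,\mathbb I\{j=1\}.$$

The bounds on $M(\beta)$ and $|\beta|$ follow from $dm\le2\sqrt{R\Lambda}$ and $m\le\Lambda$. We have $G_\beta=U^dY^d$, where

$$U=\exp\sum_{j\le m}\frac{z^j-1}j,\qquad Y=e^{v(z-1)},\qquad v=\Lambda^{3/4}/d.$$

Differentiation gives $((1-z)U)'=-z^mU$, so all nonconstant coefficients of $(1-z)U$ are nonpositive. Its coefficients sum to zero, and therefore

$$\|(z-1)U\|=2U(0)\le2/m.$$

With $N$ a Poisson$(v)$ variable, we also have $\|(z-1)Y\|=\mathbb E|N/v-1|\le v^{-1/2}$.

The quotient of $z^j$ on division by $(z-1)^d$ is $\sum_{i=0}^{j-d}\binom{j-1-i}{d-1}z^i$, whose norm is $\binom jd$. By linearity, $D=(z-1)^d\tilde D$ with $\|\tilde D\|\le(eR/d)^d\|D\|$. Pairing each factor $z-1$ with one factor $UY$ gives

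$$\|DG_\beta\|\le\|D\|\Big(\frac{eR}d\min\{2/m,\ v^{-1/2}\}\Big)^d.$$

If $R<\Lambda^{1/4}$, then $(R/d)v^{-1/2}\le\Lambda^{-1/8}\le(R/\Lambda)^{1/16}$. Otherwise $d\ge\Lambda^{1/16}$, and

$$\frac R{dm}\le\max\{1/d,\sqrt{R/\Lambda}\}\le(R/\Lambda)^{1/16}.$$

The claim follows in both cases. ■

## Appendix B: Proof of Theorem 1

We bound the bias of (3), then its sampling error, and finally the regret.

Fix $k$, $S$ and the grouping of $S$. For a nonempty collection $B$ of groups, let $\theta_k(B)$ be the total rate of the users on channel $k$ whose audience meets every group in $B$. Inclusion–exclusion and (2) give

$$\theta_k(B)=\sum_{B'\subseteq B}(-1)^{|B'|}\log\pi_k\Big(\bigcup B'\Big).$$

Let $\bar f_k(S)$ be (3) with $\pi_k$ in place of $\hat\pi_k$, and let $x_u\le R$ be the number of groups that $N(u)$ meets. Then

$$\bar f_k(S)=\sum_B\gamma_{|B|}\theta_k(B)=\sum_{u:\,k(u)=k}w_uP(x_u).$$

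Since $4^{-\ell}\le\varepsilon/4$, Lemma 6 yields

$$(1-\varepsilon/4)f_k(S)\le\bar f_k(S)\le f_k(S).\tag{4}$$

Set

$$W=(252s/R)^d,\qquad\sigma=\frac{\varepsilon\Lambda}{8KW},\qquad\tau=\Big\lceil\frac{p+\log(8K/\varepsilon)}{\sigma^2}\Big\rceil.\tag{5}$$

By Hoeffding's inequality, all $K2^p$ idle frequencies are within $\sigma$ of their means, except with probability at most $2K2^pe^{-2\tau\sigma^2}\le\varepsilon/4$. Assume that they are.

Each group hears traffic at most $\lambda\lceil1/\lambda\rceil\le2$. Hence $\pi_k(J)\ge e^{-2d}$ for every set $J$ occurring in (3), and $|\log\hat\pi_k(J)-\log\pi_k(J)|\le e^{2d}\sigma$. By Lemma 6, simultaneously for all $k$ and $S$,

$$|\hat f_k(S)-\bar f_k(S)|\le2^de^{2d}\sigma(17s/R)^d\le\sigma W=\frac{\varepsilon\Lambda}{8K}.$$

Together with (4) and $\mu^*\le\Lambda$, this shows that the chosen assignment has payoff at least $\mu^*-\varepsilon\Lambda/2$.

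Adding the costs of exploration, switching and the exceptional event,

$$Q_n\le K\tau\Lambda+KC_{sw}+\tfrac34\varepsilon\Lambda n.$$

As $\Lambda\ge1$, this is at most $\varepsilon\Lambda n$ once $n\ge4K(\tau+C_{sw})/\varepsilon$. The same argument applies to any larger $\tau$.

Finally, $\log W\le2\pi\sqrt{2\rho\log(1/\varepsilon)}\,\log(504\Lambda/\rho)=O(\Gamma)$. Also $8\le\log(1/\varepsilon)\le\Gamma$ and $p/\Lambda^2\le1/\lambda$. The required horizon is therefore at most $\lambda^{-1}e^{C\Gamma}$. ■

## Appendix C: Proofs of Theorems 2 and 3

### A. Two nearly indistinguishable populations

**Lemma 9:** For every integer $L\ge40$ there is $c_L>0$ with the following property. Let $\ell$ be an integer with $1\le\ell\le c_L\rho$, and put

$$A=\frac{\Lambda}{24\cdot42^\ell},\qquad\delta=(e\Lambda/\rho)^{-c_L\sqrt{\rho\ell}}.$$

There are nonnegative sequences $\nu^0,\nu^1$, supported on $1\le j\le\rho$, such that:

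1. $M(\nu^0),M(\nu^1)\le\Lambda/12$;
2. $|\nu^1|-|\nu^0|=A$;
3. $\|G_{\nu^1}-G_{\nu^0}\|\le\delta$;
4. if $\ell=1$, then $\nu^1_1\ge A$ and $|\nu^0|+\sum_{j\ge2}\nu^1_j\le41A/L$.

*Proof.* By taking $c_L$ small, we may assume that $\rho/\ell$, and hence $\rho$ and $\Lambda$, exceed any constant depending on $L$. Let

$$R=\lfloor(2e)^{-32}\rho\rfloor,\qquad h=\big\lfloor\sqrt{R/(L\ell)}\big\rfloor,\qquad d=h\ell.$$

Then $h\ge2$ and $R^{1/4}\le\frac12\sqrt{R\ell/L}\le d\le R$. Take $g$ from Lemma 7 and $\beta$ from Lemma 8, and let $D=-Ag^\ell$. This polynomial has degree at most $R$, is divisible by $(z-1)^d$, and satisfies

$$D_0=-A,\qquad\|D\|\le4^\ell A\le\Lambda,\qquad\|D'\|\le42\,\ell\,4^{\ell-1}A\le\Lambda/24.$$

For $j\ge1$ define

$$\nu_j^1=\beta_j+\max\{D_j,0\},\qquad\nu_j^0=\beta_j+\max\{-D_j,0\}.$$

Claim 1 holds because $M(\beta)\le\Lambda/24$ for large $\Lambda$. Claim 2 follows from $D(1)=0$ and $D_0=-A$.

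If $\ell=1$, then $D_1\ge A$ and $\sum_{j\ge2}|D_j|\le40A/L$. In this case $d\le\sqrt\Lambda$ and $A=\Lambda/1008$, so $2|\beta|\le A/L$ for large $\Lambda$. This gives claim 4.

For claim 3, let $\nu^t=(1-t)\nu^0+t\nu^1$ for $t\in[0,1]$. Since $D(1)=0$, we have $G_{\nu^t}=G_{\nu^0}e^{tD}$. As $\nu^t\ge\beta$,

$$G_{\nu^1}-G_{\nu^0}=\int_0^1DG_\beta\,G_{\nu^t-\beta}\,dt,$$

and the last factor has norm one. Lemma 8 and $R/\Lambda\le(2e)^{-32}$ give

$$\|G_{\nu^1}-G_{\nu^0}\|\le\Lambda(R/\Lambda)^{d/32}.$$

For large $R$ we have $\log\Lambda\le(1+\log R)\log(\Lambda/R)\le(d/64)\log(\Lambda/R)$. The norm is thus at most $(R/\Lambda)^{d/64}\le(e\Lambda/\rho)^{-d/64}$. This is at most $\delta$ when $c_L$ is small enough. ■

We now turn these sequences into users. Let $V$ be a set of $q$ sniffers. The *population $\nu$ on $V$* has one user for each $j$ with $\nu_j>0$ and each tuple $(i_1,\dots,i_j)\in V^j$. That user has rate $\nu_j/q^j$ and audience $\{i_1,\dots,i_j\}$.

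For the sequences of Lemma 9 the overlap is at most $\rho\le r$. Each sniffer has load at most $M(\nu)/q$. A subset containing a fraction $x$ of $V$ covers traffic

$$\varphi_\nu(x)=\sum_j\nu_j\big(1-(1-x)^j\big)\le\min\{|\nu|,\ M(\nu)x\}.\tag{6}$$

In one slot, the numbers $N_j$ of packets whose tuples have length $j$ are independent Poisson$(\nu_j)$ variables. Given these numbers, all tuple entries are independent and uniform on $V$. The busy set is therefore the set of values of $Z=\sum_jjN_j$ uniform draws from $V$.

The law of the busy set depends on $\nu$ only through the law of $Z$, whose generating function is $G_\nu$. By claim 3, the busy sets of the populations $\nu^0$ and $\nu^1$ are within total variation distance $\delta/2$.

### B. Proof of Theorem 2

Let $L=40$, $\kappa=\min\{c_{40},1/8\}$ and $\ell=\lfloor\kappa\log(1/\varepsilon)\rfloor$. For small $\varepsilon_0$,

$$1\le\tfrac\kappa2\log(1/\varepsilon)\le\ell\le c_{40}\rho.$$

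Lemma 9 applies, and gives $\delta\le e^{-2c\Gamma}$ with $c=\frac12c_{40}\sqrt{\kappa/2}$.

Take disjoint sets $V,V'$ of $q=\lfloor p/2\rfloor\ge p/3$ sniffers, and define two networks. On channel 1, network 0 has population $\nu^0$ on $V$ and population $\nu^1$ on $V'$. Network 1 has the two exchanged. In both networks, each of channels 1 and 2 also has a *pair user* of rate $\lambda/(2q)$ with audience $\{i,i'\}$ for every $(i,i')\in V\times V'$. All other channels are empty. The load is at most $\lambda/4+\lambda/2$, and $r\ge\rho\ge2$, so both networks belong to $\mathcal N(p,r,\lambda)$.

We show that no assignment is good for both. Write $\mu_0,\mu_1$ for the two payoffs. Putting the set that carries $\nu^1$ on channel 1 and the other set on channel 2 gives

$$\mu_0^*,\ \mu_1^*\ge\lambda q+|\nu^1|.\tag{7}$$

Suppose that $a$ puts fractions $x$ of $V$ and $y$ of $V'$ on channel 1. Let $\zeta=xy+(1-x)(1-y)$. In each network the pair users contribute at most $\frac{\lambda q}2(2-\zeta)$.

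By symmetry, assume $y\le x$. If $y\ge1/2$, then $\zeta\ge xy\ge y/2$. If $y<1/2$, then $\zeta\ge xy+(1-x)y=y$. So $\zeta\ge y/2$ in both cases.

Apply the first bound of (6) at $x$ and the second at $y$. Since $M(\nu^0),M(\nu^1)\le\lambda q/4$,

$$\mu_0(a)+\mu_1(a)\le\lambda q(2-\zeta)+|\nu^0|+|\nu^1|+\frac{\lambda qy}2\le2\lambda q+|\nu^0|+|\nu^1|.$$

With (7) and claim 2, this gives

$$\big(\mu_0^*-\mu_0(a)\big)+\big(\mu_1^*-\mu_1(a)\big)\ge A\qquad\text{for every }a.\tag{8}$$

Let $n\le e^{c\Gamma}$. The laws of all the bits in the first $n$ slots under the two networks are within total variation distance

$$2n\delta\le2e^{-c\Gamma}\le2\varepsilon^c\le\tfrac12$$

for small $\varepsilon_0$. The two runs of any policy can thus be coupled to choose the same assignments with probability at least $1/2$. Both terms in (8) are nonnegative, so the two regrets sum to at least $nA/2$. Since $42^\ell\le\varepsilon^{-1/2}$, one of them is at least

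$$\frac{nA}4\ge\frac{\sqrt\varepsilon\,\Lambda n}{96}>\varepsilon\Lambda n,$$

provided $\varepsilon_0<96^{-2}$. ■

### C. Proof of Theorem 3

Apply Lemma 9 with $\ell=1$ and $L=\lceil82K/\eta\rceil$. Let $c'=c_L/2$, and take $\rho_0\ge1/c_L$ large enough that $\sqrt\delta\le\eta/2$. Then $n\delta\le\eta/2$.

The reference network has population $\nu^0$ on all $p$ sniffers on every channel. Network $k$ differs from it only in having $\nu^1$ on channel $k$. All these networks have load at most $\lambda/12$.

In network $k$ we have $\mu^*\ge\nu_1^1\ge A=\Lambda/1008$. By (6) and claim 4, an assignment that puts a fraction $x_k$ of the sniffers on channel $k$ earns at most

$$\nu_1^1x_k+41KA/L\le\mu^*(x_k+\eta/2).\tag{9}$$

Run the policy on the reference network. Since $\sum_kx_k=1$ in every slot, there is a channel $k$ for which the expected time average of $x_k$ is at most $1/K$. Passing to network $k$ changes the law of the observations by at most $n\delta\le\eta/2$ in total variation. The expected time average of $x_k$ in that network is therefore at most $1/K+\eta/2$, and (9) completes the proof. ■

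*Remark:* Theorems 2 and 3 also hold for independent Bernoulli users. Split each user into many Bernoulli users with the same audience and the same total rate. The payoffs are unchanged, the law of the bits converges to the Poisson one, and both proofs have a factor of two to spare in total variation.
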